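\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Obj}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Limits of Greedy Controller Extraction in\\
Duality-based Dynamical Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamical optimal transport of a discrete time system has a dual linear
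program, from which a controller is extracted by one-step minimization.
We determine how wrong this controller can be when the program is solved
to accuracy $\eps$. Consider fully actuated systems on $\R^n$ with $N$
steps whose optimal solution is nondegenerate uniformly in $N$. For
Gaussian and similarly regular initial densities, the worst terminal
error in the truncated Wasserstein distance has exact order
$\min\{1,N^{(n+1)/4}\sqrt{\eps}\}$. For $n\ge2$, the error vanishes as
$N\to\infty$ for all absolutely continuous initial distributions if and
only if $\log(1/\eps)$ grows at least like $N^{(n-1)/(2n)}$. We also
treat controllable linear systems with invertible drift, quadratic cost,
nondegenerate centered Gaussian marginals and $N>n$. If such a system has
fewer inputs than states, then no positive accuracy is sufficient.
\end{abstract}

\section{Introduction}

Steering one probability distribution to another at least cost is a basic
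problem in control \cite{chen}. Its continuous time form goes back to
Benamou and Brenier \cite{bb}, and its dual is a maximization over
sub-solutions of a Hamilton--Jacobi equation \cite{bernard}. Wu and
Rantzer \cite{wr} developed this duality for dynamical optimal transport
of discrete time systems (dDOT). Their dual is a linear program over
sub-solutions of the Bellman equation, and their controller minimizes the
stage cost plus the next dual function. We call this controller
\emph{greedy}.

A numerical method returns only a nearly optimal dual point. Remark~5 of
\cite{wr} warns that the greedy controller of such a point may be poor,
and lists this, together with the curse of dimensionality, as an open
challenge. It is therefore natural to ask which dual accuracy guarantees
a good controller.

Related estimates exist in two areas. In static optimal transport, the
dual suboptimality $\eps$ controls the error of the transport map.
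H\"utter and Rigollet \cite{hr} obtain the order $\sqrt\eps$ for smooth,
strongly convex potentials. Cazelles, Pauwels and Portales \cite{cpp},
using an inequality of Carlier \cite{carlier}, obtain $\eps^{1/4}$ for
compact supports and a bounded source density, with no regularity of the
optimal map. For a discretization of the continuous time problem, Ishida
and Lavenant \cite{il} use the duality gap to bound errors in the velocity
field and in the gradient of the potential. These results concern a single
map or a field. They do not follow the closed loop of an arbitrary
feasible point through many steps.

In approximate dynamic programming, the loss of a greedy policy is bounded
by the uniform error of the value function \cite{sy}, by an $L^p$ error
times a concentrability coefficient \cite{munos}, or by an $L^1$ error
under the state distribution of the greedy policy itself \cite{dfvr,bgl}.
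The dual objective of dDOT controls none of these quantities, because it
measures errors only along the \emph{optimal} interpolation. A
deterministic closed loop can concentrate on sets to which that
interpolation gives almost no mass. Such a shift of distribution also
underlies the lower bounds for imitation learning in \cite{spj}.

In this paper we find the exact size of the effect. Let $n$ be the state
dimension and $N$ the number of steps. The first two results concern
systems with full input, which are the systems covered by the algorithm of
\cite{wr}, under a nondegeneracy condition (Assumption H). The condition
holds, for instance, for the integrator with Lagrangian $N|u|^2$ and
nondegenerate Gaussian marginals. Errors are measured with distances
truncated at $1$.
\begin{enumerate}
\item \textbf{Regular Densities}: For a class of initial densities
containing the Gaussians, the worst error of a greedy controller has order
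$\min\{1,N^{(n+1)/4}\sqrt\eps\}$ (Theorem~\ref{thm:poly}). The lower bound
holds for \emph{every} problem satisfying H, and for every way of breaking
ties. The required accuracy is thus $N^{-(n+1)/2}$, so controller
extraction has its own curse of dimensionality.
\item \textbf{General Densities}: The equivalence theorem of \cite{wr}
asks only for absolute continuity of the initial distribution. In that
class, for $n\ge2$, no polynomial accuracy is sufficient. Convergence is
guaranteed exactly when $\eps\le\exp(-\beta N^{(n-1)/(2n)})$ for some
$\beta>0$ and all large $N$ (Theorem~\ref{thm:ac}).
\item \textbf{Underactuated Systems}: In the linear Gaussian setting of
\cite{wr}, with nondegenerate marginals, $N>n$ and an input matrix of rank
less than $n$, the worst error takes its maximal value for every $\eps>0$
(Theorem~\ref{thm:under}).
\end{enumerate}

The exponent $(n+1)/2$ has a simple origin. A well of depth about $1/N$ in
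the next dual function attracts a greedy state from a distance $1/N$. If
the well moves by this distance at each step, the state follows it over a
distance of order one. The dual objective is charged the depth only once,
on a tube of radius $N^{-1/2}$ around the path. The price is therefore
$N^{-1}N^{-(n-1)/2}$.

To collect all the mass we arrange the paths in a dyadic tree, a device
borrowed from branched transport \cite{xia}. For the upper bounds we show
that every deviating trajectory leaves such a tube behind. The count of
tubes across scales in Theorem~\ref{thm:ac} is modeled on the
Marcinkiewicz integral \cite{stein} and on the porosity estimates for
boundaries of domains in \cite{jm,kr,nieminen}. We prove the estimates we
need directly.

\emph{Notations and terminologies:} We write $\I[i,j]$ for the integers
from $i$ to $j$, $\Ball(x,r)$ for an open Euclidean ball, $|K|$ for the
Lebesgue measure of a set, and $\omega_n=|\Ball(0,1)|$. The pushforward of
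$\mu$ by $S$ is $S_\#\mu$. A bijection is $\kappa$-bi-Lipschitz if it and
its inverse are $\kappa$-Lipschitz. The truncated Wasserstein distance is
\[
W(\mu,\nu)=\inf_\pi\int\min\{1,|x-y|\}\dd\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The letter $C$
denotes constants that depend only on $n$ and on the constant $\kappa$ of
Assumption H.

\section{Theoretical foundations}

\subsection{The extraction problem}

Consider a system $x_{k+1}=f_k(x_k,u_k)$, $k\in\I[0,N-1]$, with states in
$\R^n$, Lagrangians $L_k$ and marginals $\mu_0,\mu_N$. The functions $f_k$
and $L_k$ are continuous. Inputs are unconstrained, as in
\cite[Section III]{wr}, and our $N$ is $T-1$ in the notation of that
paper. A \emph{sub-solution} is a sequence of continuous functions
$v=\{v_k\}_{k=0}^N$ with $v_0\in L^1(\mu_0)$, $v_N\in L^1(\mu_N)$ and
\begin{equation}\label{eq:bellman}
v_k(x)\le\inf_u\{L_k(x,u)+v_{k+1}(f_k(x,u))\}.
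\end{equation}
It is a \emph{solution} if equality holds everywhere.

\begin{problem}[Dual formulation \cite{wr}]\label{pb:dual}
Maximize over all sub-solutions
\[
\Obj(v)=\int v_0\dd\mu_0-\int v_N\dd\mu_N .
\]
\end{problem}

A sub-solution is \emph{$\eps$-optimal} if $\Obj(v)\ge\sup\Obj-\eps$. A
trajectory is \emph{greedy} for $v$ if each of its inputs attains the
infimum in \eqref{eq:bellman}. A \emph{greedy controller} is a sequence of
Borel feedback laws whose trajectory is greedy for $\mu_0$-almost every
$x_0$. This is the rule of \cite[Theorem 1, Item 5]{wr}. Let $\hat\mu_N$
be the resulting distribution of $x_N$.

\begin{problem}[Controller extraction]
For $\eps>0$, determine
\[
\Err^-(\eps)=\sup_v\inf_u W(\hat\mu_N,\mu_N).
\]
Here $v$ ranges over the $\eps$-optimal sub-solutions that have a greedy
controller, and $u$ ranges over the greedy controllers of $v$.
\end{problem}

Except in Section~\ref{sec:under}, we consider systems with full input,
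$x_{k+1}=f_k(x_k)+u_k$, and make the following assumption.

\textbf{Assumption H}: There are a number $\kappa\ge1$, a sub-solution
$v^*$, and $\kappa$-bi-Lipschitz bijections $S_0={\rm Id},S_1,\dots,S_N$
of $\R^n$ with $(S_N)_\#\mu_0=\mu_N$, such that the residuals
\[
c_k(\xi,\zeta)=L_k\big(S_k\xi,\,S_{k+1}\zeta-f_k(S_k\xi)\big)
+v^*_{k+1}(S_{k+1}\zeta)-v^*_k(S_k\xi)
\]
are $C^1$ in $\xi$ and satisfy, for all $\xi,\zeta\in\R^n$,
\begin{align}
\kappa^{-1}N|\xi-\zeta|^2&\le c_k(\xi,\zeta)\le\kappa N|\xi-\zeta|^2,
\label{eq:H1}\\
\kappa^{-1}N|\xi-\zeta|&\le|\nabla_\xi c_k(\xi,\zeta)|\le\kappa N|\xi-\zeta|.
\label{eq:H2}
\end{align}

Thus $S_k$ is the optimal flow, and leaving it has a quadratic cost. The
factor $N$ comes from dividing a unit time interval into $N$ steps. The
following examples satisfy H with $\kappa$ independent of $N$ (see the
Appendix).

\begin{example}[Integrator]\label{ex:int}
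Let $x_{k+1}=x_k+u_k$ and $L_k=N|u|^2$. Let $\mu_0$ have a finite second
moment and let $\mu_N=(\nabla\Phi)_\#\mu_0$, where $\Phi\in C^2$ and
$\lambda^{-1}I\le\nabla^2\Phi\le\lambda I$. Then H holds with
$\kappa=2\lambda^3$. This covers all pairs of nondegenerate Gaussians. If
$\mu_N=\mu_0$, one can take $v^*=0$, $S_k={\rm Id}$ and $\kappa=2$.
\end{example}

\begin{example}[Nonlinear drift]\label{ex:drift}
Let $x_{k+1}=x_k+\psi(x_k)/N+u_k$ and $L_k=q(x)/N+N|u|^2$, with
$\psi\in C^1$, $\|D\psi\|\le M$ and $N\ge2M$. Suppose that there is a
$C^2$ solution $v^*$ with $\|\nabla^2v_k^*\|\le M$ whose greedy controller
steers $\mu_0$ to $\mu_N$. Then H holds with $\kappa=2e^{9M}$.
\end{example}

Under H, the \emph{trajectory error} of a controller is
\[
\int\min\Big\{1,\max_k|x_k-S_k(x_0)|\Big\}\dd\mu_0(x_0).
\]
Let $\Err^+(\eps)$ be its supremum over all greedy controllers of all
$\eps$-optimal sub-solutions. Coupling $x_N$ with $S_N(x_0)$ shows that
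$\Err^-\le\Err^+\le1$. We shall bound $\Err^-$ from below and $\Err^+$
from above.

It is convenient to move with the optimal flow. Put $\xi_k=S_k^{-1}x_k$
and $\phi_k=(v_k-v_k^*)\circ S_k$. Then \eqref{eq:bellman} becomes
\begin{equation}\label{eq:sub}
\phi_k(\xi)\le\T_k\phi_{k+1}(\xi)
:=\inf_\zeta\{c_k(\xi,\zeta)+\phi_{k+1}(\zeta)\},
\end{equation}
and a trajectory is greedy exactly when each $\xi_{k+1}$ attains
$\T_k\phi_{k+1}(\xi_k)$. Summing \eqref{eq:sub} along equal steps gives
\begin{equation}\label{eq:line}
\phi_i(\xi)\le\frac{\kappa N}{j-i}|\xi-\zeta|^2+\phi_j(\zeta),\qquad i<j.
\end{equation}
In particular $\phi_0\le\phi_1\le\dots\le\phi_N$. Moreover,
\begin{equation}\label{eq:gap}
\Obj(v^*)-\Obj(v)=\int g\dd\mu_0,\qquad g:=\phi_N-\phi_0\ge0 .
\end{equation}
Hence $v^*$ is optimal, and $v$ is $\eps$-optimal if and only if
$\int g\dd\mu_0\le\eps$.

\subsection{Sub-solutions with moving wells}

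Fix $0<\ell\le1$, an integer $J\ge0$, and positive integers
$N_1,\dots,N_J$ whose sum is at most $N-1$. Put
\[
\ell_j=2^{-j}\ell,\qquad
\Lambda_j=\frac{2\ell_j}{\sqrt n}\mathbb Z^n,\qquad
\Omega=\Big[0,\frac{2\ell}{\sqrt n}\Big]^n,\qquad
b_j=\frac{\sqrt N}{N_j}.
\]
Every point of $\R^n$ is within $\ell_j$ of $\Lambda_j$. For $j\ge1$ and
$p\in\Lambda_j$, let $p^-\in\Lambda_{j-1}$ be obtained by rounding each
coordinate down, so that $|p-p^-|\le\ell_{j-1}$. Let $G_j$ be the open
neighborhood of radius $2\kappa b_j\ell_{j-1}$ of the union of the
segments $[p,p^-]$, $p\in\Lambda_j$. This set is $\Lambda_0$-periodic.

\begin{prop}\label{prop:wells}
Let Assumption H hold.

1) For $j\in\I[1,J]$,
\begin{equation}\label{eq:density}
|G_j\cap\Omega|\le(15\kappa)^n\,(b_j^{n-1}+b_j^n)\,|\Omega| .
\end{equation}

2) For every $a\in\R^n$ there is a sub-solution, with a greedy controller,
such that every greedy trajectory satisfies
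$\dist(\xi_N,a+\Lambda_0)\le\ell/4$, and
\begin{equation}\label{eq:gbound}
g(\xi)\le2\kappa N\ell^24^{-J}
+8\kappa\ell^2\sum_{j=1}^J4^{-j}b_j^2\,\one_{G_j}(\xi-a)
\quad\text{for all }\xi.
\end{equation}
\end{prop}

\begin{IEEEproof}
\textbf{Item 1).} Cut each segment into $\lceil1/b_j\rceil$ equal pieces.
The neighborhood of a piece lies in a ball of radius
$3\kappa b_j\ell_{j-1}$. Since $\omega_n\le(2\pi e/n)^{n/2}\le(5/\sqrt n)^n$,
the neighborhood of a segment has volume at most
$(1+1/b_j)(15\kappa b_j\ell_{j-1}/\sqrt n)^n$. There are $2^{jn}$ segments
per period, and $|\Omega|=2^{jn}(\ell_{j-1}/\sqrt n)^n$. This gives
\eqref{eq:density}.

\textbf{Item 2).} We use only continuity of $c_k$ and \eqref{eq:H1}, both
of which are invariant under translation. So we may take $a=0$.

\emph{Step 1).} We define the wells. Let $t_j=N-(N_1+\dots+N_j)$, so that
$t_0=N$ and $t_J\ge1$. Set $Y_{t_J}=\Lambda_J$ and $d_{t_J}=\ell_J$. For
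$j\in\I[1,J]$ and $k\in\I[t_j+1,t_{j-1}]$, set
\[
Y_k=\Big\{p+\frac{k-t_j}{N_j}(p^--p):p\in\Lambda_j\Big\},\qquad
d_k=\frac{\ell_{j-1}}{N_j}.
\]
Then $Y_{t_j}=\Lambda_j$ for all $j$. For $t_J\le k<N$, every point of
$Y_k$ is within $d_{k+1}$ of a point of $Y_{k+1}$. Put $d_{N+1}=d_N$ and
$\eta_k=\min\{d_k,d_{k+1}\}/4$, and define
\[
o_k(\xi)=-2\kappa Nd_k^2\Big(1-\frac{\dist(\xi,Y_k)}{\eta_k}\Big)_+
\quad(k\ge t_J),\qquad o_k=0\quad(k<t_J).
\]
Finally, let
\[
\phi_N=o_N,\qquad\phi_k=\min\{o_k,\T_k\phi_{k+1}\}.
\]
If $\phi_{k+1}$ is bounded and continuous, then \eqref{eq:H1} confines the
minimization in \eqref{eq:sub} to a ball of fixed radius about $\xi$.
Hence the infimum is attained, $\T_k\phi_{k+1}$ is bounded and continuous,
and the lexicographically smallest minimizer is a Borel function of $\xi$.
By induction, $v_k=v_k^*+\phi_k\circ S_k^{-1}$ is a sub-solution with a
greedy controller.

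\emph{Step 2).} Every greedy trajectory ends in a well. For $k=t_J-1$ and
any $\xi$, a step to the nearest point of $\Lambda_J$ shows that
\[
\T_k\phi_{k+1}(\xi)\le\kappa N\ell_J^2-2\kappa N\ell_J^2<0.
\]
For $t_J\le k<N$, we claim that $\phi_k(\xi)<0$ implies
$\T_k\phi_{k+1}(\xi)<0$. By the definition of $\phi_k$, only the case
$o_k(\xi)<0$ needs an argument. In that case some point of $Y_{k+1}$ is
within $\eta_k+d_{k+1}\le\frac54d_{k+1}$ of $\xi$, so
\[
\T_k\phi_{k+1}(\xi)\le\Big(\frac{25}{16}-2\Big)\kappa Nd_{k+1}^2<0.
\]
Along a greedy trajectory,
$\phi_{k+1}(\xi_{k+1})\le\T_k\phi_{k+1}(\xi_k)$ because $c_k\ge0$. Thus
$\phi_k(\xi_k)<0$ for all $k\ge t_J$. At $k=N$ this means
$\dist(\xi_N,\Lambda_0)<\eta_N\le\ell/4$.

\emph{Step 3).} We bound $g$. Since $\phi_N\le0$, we have $g\le-\phi_0$.
Unrolling the recursion gives a time $k$ and a path
$\xi=\zeta_0,\dots,\zeta_k$ with
\[
\phi_0(\xi)=\sum_{i<k}c_i(\zeta_i,\zeta_{i+1})+o_k(\zeta_k)
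\ge\kappa^{-1}|\xi-\zeta_k|^2+o_k(\zeta_k),
\]
where we used \eqref{eq:H1} and the Cauchy--Schwarz inequality. If
$k\le t_J$, the right side is at least $-2\kappa N\ell_J^2$. If
$k\in\I[t_j+1,t_{j-1}]$, it is at least
$-2\kappa Nd_k^2=-8\kappa\ell^24^{-j}b_j^2$. In the latter case it can be
negative only if
\[
\dist(\xi,Y_k)<\kappa\sqrt{2N}\,d_k+d_k/4
<2\kappa\sqrt N\,d_k=2\kappa b_j\ell_{j-1},
\]
which implies $\xi\in G_j$. This proves \eqref{eq:gbound}.
\end{IEEEproof}

\subsection{Tubes around greedy trajectories}

Now let $v$ be any sub-solution, and define
\[
w(\xi)=\min_y\big\{\sqrt{g(y)}+|\xi-y|\big\}.
\]
This function is $1$-Lipschitz and $0\le w\le\sqrt g$. Hence
\begin{equation}\label{eq:w2}
\int w^2\dd\mu_0\le\eps\quad\text{if $v$ is $\eps$-optimal.}
\end{equation}
Put $m_k=\min\{k+1,N-k\}$ and $\gamma=1/(512\kappa^5)$. Lemma~\ref{lem:step}
in the Appendix gives the following estimate for a greedy step of length
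$\delta_k=|\xi_{k+1}-\xi_k|$. For each $0<s\le\delta_k$ there is a point
$z$ with
\begin{equation}\label{eq:step}
|z-\xi_k|\le s,\qquad w(z)\ge\gamma\sqrt{m_k}\,s .
\end{equation}

Consider a greedy trajectory from $\xi_0=\xi$, and let
$D=\max_k|\xi_k-\xi|$. For $0\le t<D$, let $k(t)$ be the least $k$ with
$|\xi_{k+1}-\xi|>t$. Then
\begin{equation}\label{eq:cross}
0\le t-|\xi_{k(t)}-\xi|<\delta_{k(t)} .
\end{equation}
So the set $\{t:k(t)=k\}$ has length at most $\delta_k$. Consequently the
function $P(t)=1/(\sqrt{m_{k(t)}}\,\delta_{k(t)})$ satisfies
\begin{equation}\label{eq:budget}
\int_0^DP(t)\dd t\le\sum_{k=0}^{N-1}m_k^{-1/2}\le4\sqrt N .
\end{equation}
For $0<\theta\le1$, call a radius $r>0$ \emph{$\theta$-fast} if $2r\le D$
and $\int_r^{2r}P(t)\dd t\le1/\theta$.

\begin{prop}\label{prop:tube}
Let Assumption H hold, and put $c_*=3^{1-n}\omega_n\gamma/72$. If $r$ is
$\theta$-fast for a greedy trajectory from $\xi$, then
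\begin{equation}\label{eq:tube}
\int_{\Ball(\xi,4r)\cap\{w\ge\gamma\theta r/4\}}
\min\{w(y),r\}^{1-n}\dd y\ge c_*r .
\end{equation}
\end{prop}

\begin{IEEEproof}
By Markov's inequality, the set $F=\{t\in[r,2r):P(t)\le2/(\theta r)\}$ has
length at least $r/2$. For each index $k=k(t)$ with $t\in F$, put
$s_k=\min\{\delta_k,r\}$. Then $\sqrt{m_k}\,s_k\ge\theta r/2$. Let $z_k$
be given by \eqref{eq:step} with $s=s_k$, and put
$a_k=\min\{w(z_k),r\}/2$. We have
\[
w(z_k)\ge\gamma\theta r/2,\qquad a_k\ge\gamma s_k/2,\qquad|z_k-\xi|<3r .
\]
If $t\in F$ and $k(t)=k$, then \eqref{eq:cross} gives
$0\le t-|\xi_k-\xi|\le\min\{\delta_k,2r\}\le2s_k$. Hence
\[
\big|t-|z_k-\xi|\big|\le3s_k\le6a_k/\gamma .
\]
So $F$ is covered by the finitely many closed intervals with centers
$|z_k-\xi|$ and half-lengths $6a_k/\gamma$. By the Vitali covering lemma,
there is a disjoint subfamily whose threefold dilates cover $F$. For this
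subfamily, $\sum a_k\ge\gamma r/72$.

The corresponding balls $\Ball(z_k,a_k)$ are disjoint, because their
images under $y\mapsto|y-\xi|$ are disjoint. They lie in $\Ball(\xi,4r)$.
On $\Ball(z_k,a_k)$, the Lipschitz property gives
$w\ge w(z_k)/2\ge\gamma\theta r/4$ and $\min\{w,r\}\le3a_k$. This ball
therefore contributes at least $3^{1-n}\omega_na_k$ to \eqref{eq:tube}.
Summing proves the claim.
\end{IEEEproof}

\section{Systems with Full Input}

A \emph{regular family} is a sequence of problems, one for each
sufficiently large $N$, that satisfy H with the same $n$, $\kappa$ and
$\mu_0$. We denote their errors by $\Err_N^\pm$.

\subsection{Regular densities}

If $\mu_0$ has a Borel density $\rho$, let $\varrho(x)$ be the largest
$r\in[0,1]$ such that $\rho\ge\rho(x)/2$ almost everywhere on
$\Ball(x,r)$. This function is Borel by Fubini's theorem. Put
\[
\Gamma(\mu_0)=\Big(\int\varrho^{-2}\dd\mu_0\Big)^{1/2}.
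\]
For a nondegenerate Gaussian, $\varrho(x)\ge c/(1+|x|)$ with some $c>0$,
so $\Gamma(\mu_0)$ is finite.

\begin{thm}\label{thm:poly}
Let Assumption H hold.

1) For any $\mu_0$ and any $\eps>0$, with $C_0=1800$,
\[
\Err^-(\eps)\ge\frac1{8\kappa}\min\bigg\{1,
\Big(\frac{\sqrt N}{C_0\kappa n}\Big)^{(n+1)/2}\sqrt\eps\bigg\}.
\]

2) If $\mu_0$ has a density with $\Gamma(\mu_0)<\infty$, then
\[
\Err^+(\eps)\le C\,\Gamma(\mu_0)\,N^{(n+1)/4}\sqrt\eps .
\]
Hence both errors have order $\min\{1,N^{(n+1)/4}\sqrt\eps\}$, with
constants depending only on $n$, $\kappa$ and $\Gamma(\mu_0)$.

3) Consider a regular family whose initial distribution has a density that
is continuous at $\mu_0$-almost every point. For positive numbers
$\eps_N$,
\[
\Err^-_N(\eps_N)\to0\iff\Err^+_N(\eps_N)\to0\iff N^{(n+1)/2}\eps_N\to0 .
\]
\end{thm}

\begin{IEEEproof}
\textbf{Item 1).} Fix $0<\ell\le1$. We apply Proposition~\ref{prop:wells}.

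\emph{Step 1).} We allocate time to the levels. Let
$\tau_j=2^{-j/(n+2)}N/(2n+4)$. Let $J$ be the number of indices $j\ge1$
with $\tau_j\ge1$, and put $N_j=\lfloor\tau_j\rfloor$ for $j\le J$. Since
$2^{1/(n+2)}-1\ge(\log2)/(n+2)$, we have
$\sum_{j\ge1}\tau_j\le N/(2\log2)<N$. Thus $\sum N_j\le N-1$. From
$N_j\ge\tau_j/2$, $\tau_{J+1}<1$ and $4n+8\le12n$ we get
\[
b_j\le\frac{12n\,2^{j/(n+2)}}{\sqrt N},\qquad
4^{-J}\le2^{-J}\le2\Big(\frac{12n}N\Big)^{n+2}.
\]
In particular,
$b_j^{n+1}+b_j^{n+2}\le2^{j+1}(12n)^{n+2}N^{-(n+1)/2}$.

\emph{Step 2).} We choose the translation. Let $a$ be uniform on $\Omega$,
and let $U(a)$ be the $\mu_0$-integral of the right side of
\eqref{eq:gbound}. For fixed $\xi$, the point $\xi-a$ is uniform modulo
$\Lambda_0$. So \eqref{eq:density} gives
\begin{align*}
\mathbb E\,U(a)&\le2\kappa N\ell^24^{-J}
+8\kappa(15\kappa)^n\ell^2\sum_{j=1}^J4^{-j}(b_j^{n+1}+b_j^{n+2})\\
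&\le20\kappa(15\kappa)^n(12n)^{n+2}N^{-(n+1)/2}\ell^2
\le\frac16\Big(\frac{C_0\kappa n}{\sqrt N}\Big)^{n+1}\ell^2,
\end{align*}
where the last step uses $96n\le10^{n+1}$.

Next let $V(a)=\int\dist(\xi,a+\Lambda_0)\dd\mu_0(\xi)$, which lies in
$[0,\ell]$. In each coordinate, the mean distance to the lattice is
$\ell/(2\sqrt n)$. Since $|x|\ge n^{-1/2}\sum_i|x_i|$,
\begin{equation}\label{eq:mean}
\mathbb E\,V(a)=\frac1{|\Omega|}\int_\Omega\dist(\xi,\Lambda_0)\dd\xi
\ge\frac\ell2 .
\end{equation}
Hence $V(a)\ge3\ell/8$ with probability at least $1/5$. On the other hand,
$U(a)>6\,\mathbb E\,U$ with probability at most $1/6$. So some $a$
satisfies
\[
V(a)\ge\frac{3\ell}8,\qquad
U(a)\le\Big(\frac{C_0\kappa n}{\sqrt N}\Big)^{n+1}\ell^2 .
\]

\emph{Step 3).} The function $h(x)=\dist(S_N^{-1}x,a+\Lambda_0)$ satisfies
$|h(x)-h(y)|\le\kappa\min\{1,|x-y|\}$. Its $\mu_N$-integral is
$V(a)\ge3\ell/8$. Its $\hat\mu_N$-integral is at most $\ell/4$ for every
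greedy controller. Therefore $W(\hat\mu_N,\mu_N)\ge\ell/(8\kappa)$. Taking
the largest $\ell\le1$ with $(C_0\kappa n/\sqrt N)^{n+1}\ell^2\le\eps$
proves Item 1).

\textbf{Item 2).} Fix an $\eps$-optimal sub-solution and a greedy
controller. Let $D(\xi)=\max_k|\xi_k-\xi|$ along the trajectory from
$\xi$, and put $Z=\min\{D,\varrho\}$. We show that, for any density,
\begin{equation}\label{eq:Z}
\int Z^2\dd\mu_0\le CN^{(n+1)/2}\eps .
\end{equation}
Take $\theta=1/(4\sqrt N)$. By \eqref{eq:budget}, every radius
$r\le D(\xi)/2$ is $\theta$-fast. Put
$\lambda_r=\gamma r/(16\sqrt N)\le r$. Then \eqref{eq:tube} gives
\[
|\Ball(\xi,4r)\cap\{w\ge\lambda_r\}|\ge c_*r\lambda_r^{n-1}.
\]
By the definition of $\varrho$, for $\mu_0$-almost every $\xi$ with
$Z(\xi)\ge4r$ we obtain
\[
c_*r\lambda_r^{n-1}\rho(\xi)
\le2\int_{\Ball(\xi,4r)}\one_{\{w\ge\lambda_r\}}(y)\rho(y)\dd y .
\]
Integrating in $\xi$ with respect to Lebesgue measure yields
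\[
\mu_0\{Z\ge4r\}
\le\frac{2\omega_n(4r)^n}{c_*r\lambda_r^{n-1}}\,\mu_0\{w\ge\lambda_r\}
=CN^{(n-1)/2}\mu_0\{w\ge\lambda_r\}.
\]
Multiply by $r$ and integrate over $r>0$. This gives
$\int Z^2\dd\mu_0\le CN^{(n+1)/2}\int w^2\dd\mu_0$, and \eqref{eq:Z}
follows from \eqref{eq:w2}.

The trajectory error is at most $\kappa\int\min\{1,D\}\dd\mu_0$. Since
$\varrho\le1$, we have $\min\{1,D\}\le Z/\varrho$ wherever $\varrho>0$.
The Cauchy--Schwarz inequality and \eqref{eq:Z} prove Item 2).

\textbf{Item 3).} The function $\varrho$ is positive at each continuity
point of $\rho$, hence $\mu_0$-almost everywhere. By \eqref{eq:Z}, for
every $s>0$,
\[
\Err_N^+(\eps_N)\le\kappa\,\mu_0\{\varrho<s\}
+\frac Cs\big(N^{(n+1)/2}\eps_N\big)^{1/2}.
\]
Letting $N\to\infty$ and then $s\to0$ shows that the third condition
implies the second. The second implies the first, and the first implies
the third by Item 1).
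\end{IEEEproof}

\begin{rem}
The lower bound is explicit in the dimension. As soon as
$N\ge(2C_0\kappa n)^2$, a dual suboptimality of $2^{-n-1}$ is compatible
with a terminal error of $1/(8\kappa)$.
\end{rem}

\begin{rem}
The sub-solutions in Item 1) need not be steep. The choice in Step 1)
gives $Nd_k\le24n$ and $d_k\le2d_{k+1}$, so each $o_k$ has Lipschitz
constant $O(\kappa n)$. For the integrator with $\mu_N=\mu_0$, the operator
$\T_k$ is an infimal convolution and does not increase Lipschitz
constants. In that case all $v_k$ are $O(n)$-Lipschitz, uniformly in $N$.
\end{rem}

In \cite{wr}, the Bellman equation is relaxed to the inequality
\eqref{eq:bellman} in order to make the dual convex. For the integrator,
this relaxation is responsible for the whole factor $N^{(n+1)/4}$.

\begin{cor}\label{cor:solution}
In Example~\ref{ex:int}, let $\Gamma(\mu_0)<\infty$. If an $\eps$-optimal
$v$ is a solution, then each of its greedy controllers has trajectory
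error at most $C\,\Gamma(\mu_0)\sqrt\eps$, for every $N$.
\end{cor}

\begin{IEEEproof}
For a solution, $v_0(x)=\inf_y\{|x-y|^2+v_N(y)\}$. Along a greedy
trajectory, $v_0(x_0)=\sum_kN|u_k|^2+v_N(x_N)$. Hence the trajectory has
equal steps, and $x_N$ attains the infimum. So $x_0\mapsto x_N$ is greedy
for the pair $(v_0,v_N)$ in the one-step problem. That problem has the
same optimal value $\int|x-\nabla\Phi(x)|^2\dd\mu_0$. Since the optimal
trajectories also have equal steps,
$\max_k|x_k-S_k(x_0)|=|x_N-\nabla\Phi(x_0)|$. Now apply
Theorem~\ref{thm:poly} with $N=1$.
\end{IEEEproof}

\subsection{General densities}

If the support of $\mu_0$ has holes at all scales, the tubes can be hidden
in the holes. The required accuracy then changes from polynomial to
stretched exponential.

\begin{thm}\label{thm:ac}
Let $n\ge2$ and $\alpha=(n-1)/(2n)$. For positive numbers $\eps_N$,
consider the condition
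\begin{equation}\label{eq:stretched}
\liminf_{N\to\infty}N^{-\alpha}\log(1/\eps_N)>0 .
\end{equation}

1) If \eqref{eq:stretched} holds, then $\Err_N^+(\eps_N)\to0$ for every
regular family with absolutely continuous $\mu_0$.

2) If \eqref{eq:stretched} fails, there is a compact set $K\subset\R^n$ of
positive measure with the following property. For the integrator with both
marginals uniform on $K$, one has $\Err_N^-(\eps_N)\ge1/8$ for infinitely
many $N$.
\end{thm}

\begin{IEEEproof}
\textbf{Item 1).} Since $\Err_N^+$ is nondecreasing, we may assume that
$\eps_N=\exp(-\beta N^\alpha)$ with $\beta>0$. Fix $R>0$, $M\ge1$, and a
compact set $K$ on which $1/M\le\rho\le M$. Let $K^{2R}$ be the closed
$2R$-neighborhood of $K$. Take any $\eps_N$-optimal sub-solution and any
of its greedy controllers.

\emph{Step 1).} Put $\sigma=\eps_N^{1/4}$, $E=K\cap\{w\le\sigma\}$ and
$G=K^{2R}\setminus E$. By \eqref{eq:w2},
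\begin{equation}\label{eq:G}
\mu_0(K\setminus E)\le\sigma^2,\qquad
|G|\le|K^{2R}\setminus K|+M\sigma^2 .
\end{equation}
Choose
\[
J=\lfloor\beta N^\alpha/8\rfloor,\qquad\theta=\frac J{8\sqrt N},\qquad
r_j=2^{-j}R\quad(j\in\I[1,J]).
\]
Note that $2^{-J}\ge\sqrt\sigma$ and $0<\alpha<1/2$. So for all large $N$,
independently of the sub-solution, we have $0<\theta\le1$ and
\begin{equation}\label{eq:sigma}
\gamma\theta r_j/4\ge\frac{\gamma R\sqrt\sigma}{32\sqrt N}>\sigma
\qquad(j\in\I[1,J]).
\end{equation}

\emph{Step 2).} Let $E'$ be the set of $\xi\in E$ whose trajectory is
greedy and has $D(\xi)\ge R$. Fix $\xi\in E'$. The intervals $[r_j,2r_j)$
are disjoint and lie in $[0,D(\xi))$. By \eqref{eq:budget}, at least $J/2$
of the radii $r_j$ are $\theta$-fast.

Let $y\in\Ball(\xi,4r_j)$ satisfy $w(y)\ge\gamma\theta r_j/4$. By
\eqref{eq:sigma}, $y\in G$ and $w(y)\le\sigma+4r_j\le5r_j$. In particular
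$\min\{w(y),r_j\}\ge w(y)/5$. Summing \eqref{eq:tube} over the fast radii
gives
\[
\frac{c_*J}2\le5^{n-1}\sum_{j=1}^J\frac1{r_j}
\int_{G\cap\Ball(\xi,4r_j)\cap\{w\ge\gamma\theta r_j/4\}}w(y)^{1-n}\dd y .
\]

\emph{Step 3).} Integrate this inequality over $\xi\in E'$ and exchange
the integrals:
\[
J|E'|\le C\int_G\ \sum_{j:\ r_j\le4w(y)/(\gamma\theta)}
\Big(\frac{r_j}{w(y)}\Big)^{n-1}\dd y\le C\theta^{1-n}|G| .
\]
The last step sums a geometric series and uses $n\ge2$. Since
$n\alpha=(n-1)/2$, for large $N$ we get
\[
|E'|\le CN^{(n-1)/2}J^{-n}|G|\le C\beta^{-n}|G| .
\]
The trajectory error is at most $\kappa R+\mu_0\{D\ge R\}$, and
$\mu_0\{D\ge R\}\le1-\mu_0(K)+\sigma^2+M|E'|$. With \eqref{eq:G}, this
yields
\[
\limsup_{N\to\infty}\Err_N^+(\eps_N)
\le\kappa R+1-\mu_0(K)+CM\beta^{-n}|K^{2R}\setminus K| .
\]
As $R\to0$, the last term vanishes because $K$ is compact. By inner
regularity, $M$ and $K$ can be chosen with $\mu_0(K)$ arbitrarily close
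to~$1$. This proves Item 1).

\textbf{Item 2).} There is a subsequence along which
$(\log(1/\eps_N))_+=o(N^\alpha)$. Let $J=J(N)$ be the least positive
integer with $4N4^{-J}\le\eps_N$. Then $J=o(N^\alpha)$ along the
subsequence.

For large $N$ in the subsequence, use the construction of
Proposition~\ref{prop:wells} with $c_k=N|\xi-\zeta|^2$, $\kappa=2$,
$\ell=1$, $a=0$ and $N_j=\lfloor(N-1)/J\rfloor$. The resulting functions
do not depend on the common marginal. We have $b_j\le2J/\sqrt N\le1$. By
\eqref{eq:density}, the open set $O_N=G_1\cup\dots\cup G_J$ satisfies
\[
\frac{|O_N\cap\Omega|}{|\Omega|}\le CJ^nN^{-(n-1)/2}\to0 .
\]
Pass to a further subsequence for which these ratios sum to at most $1/8$.
Let $K=\Omega\setminus\bigcup_NO_N$, with the union taken over this
subsequence. Then $K$ is compact and $|K|\ge\frac78|\Omega|$.

Let both marginals be uniform on $K$. For each $N$ in the subsequence,
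\eqref{eq:gbound} gives $g\le4N4^{-J}\le\eps_N$ on $K$, so the
sub-solution is $\eps_N$-optimal. The function $h=\dist(\cdot,\Lambda_0)$
is $1$-Lipschitz with values in $[0,1]$. By \eqref{eq:mean},
\[
\int h\dd\mu_N\ge\frac{|\Omega|/2-|\Omega\setminus K|}{|K|}\ge\frac38 .
\]
For every greedy controller, $\int h\dd\hat\mu_N\le1/4$. Hence
$W(\hat\mu_N,\mu_N)\ge1/8$.
\end{IEEEproof}

\section{Underactuated Linear Systems with Gaussian Marginals}
\label{sec:under}

Consider the system $x_{k+1}=Ax_k+Bu_k$, with $(A,B)$ controllable and $A$
invertible. Let $L(x,u)=x^\top Qx+u^\top Ru$ with $Q\ge0$ and $R>0$. Let
$\mu_0$ and $\mu_N$ be centered Gaussians with positive definite
covariances, and let $N>n$.

We use the following content of \cite[Theorem 2]{wr}. In this setting the
value of Problem~\ref{pb:dual} is finite, and it equals the supremum of
$\Obj$ over the quadratic sub-solutions $v_k(x)=x^\top P_kx$ that satisfy
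$R+B^\top P_{k+1}B>0$ for all $k\in\I[0,N-1]$.

\begin{thm}\label{thm:under}
In the setting above, suppose that ${\rm rank}\,B<n$. For every
$0<\eps<1$ there is an $\eps$-optimal sub-solution that has a greedy
controller, and all of whose greedy controllers satisfy
\[
\hat\mu_N\{x:|x|>1/\eps\}\ge1-\eps .
\]
Consequently $\Err^-(\eps)=1$ for every $\eps>0$.
\end{thm}

\begin{IEEEproof}
\emph{Step 1).} Take an $(\eps/3)$-optimal quadratic sub-solution as
above. Keep $P_N$ and recompute the other matrices by the Riccati
recursion. By backward induction each $P_k$ can only increase, so the
matrices $R_k=R+B^\top P_{k+1}B$ stay positive definite. We obtain an
$(\eps/3)$-optimal solution $\bar v$. For suitable gains $K_k$, its
residuals are
\[
r_k(x,u):=L(x,u)+\bar v_{k+1}(Ax+Bu)-\bar v_k(x)
=(u-K_kx)^\top R_k(u-K_kx).
\]

Let $\bar c(x,z)$ be the least total residual needed to go from $x_0=x$ to
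$x_{N-1}=z$. Since $N-1\ge n$, this is a finite quadratic form. For each
$x$ it vanishes at some $z$. Choose a compact ball $\Omega_0$ with
$\mu_0(\Omega_0)\ge1-\eps$. By compactness there is a finite set $F\ni0$
with
\begin{equation}\label{eq:net}
\min_{z\in F}\bar c(x,z)<\eps/3\quad\text{for all }x\in\Omega_0 .
\end{equation}

\emph{Step 2).} Write $F_\eta=\{x:\dist(x,F)\le\eta\}$. Since $B\ne0$,
there is an input $u^\circ$ with $|Ax+Bu^\circ|\ge1+1/\eps$ for all
$x\in F_1$. Fix $h>\max_{x\in F_1}r_{N-1}(x,u^\circ)$. For $0<\eta\le1$,
put
\[
H_\eta=(AF_\eta+{\rm Im}\,B)\cap\{y:|y|\le1/\eps\},
\]
and define
\begin{align*}
\phi_N(x)&=h\big(1-\dist(x,H_\eta)/\eta\big)_+,\\
\phi_{N-1}(x)&=-\tfrac\eps3\big(1-\dist(x,F)/\eta\big)_+,\\
\phi_k(x)&=\min_u\{r_k(x,u)+\phi_{k+1}(Ax+Bu)\},\qquad k\le N-2 .
\end{align*}
As in Proposition~\ref{prop:wells}, these functions are bounded and
continuous, and Borel minimizers exist at every step. Since
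$\phi_{N-1}\le0\le\phi_N$, the sequence $v=\bar v+\phi$ is a sub-solution.

The support of $\phi_N$ lies within $(1+\|A\|)\eta$ of
$AF+{\rm Im}\,B$. This set is a finite union of proper affine subspaces,
so it is closed and $\mu_N$-null. We can therefore fix $\eta$ with
$\int\phi_N\dd\mu_N\le\eps/3$. Since also $\phi_0\ge-\eps/3$, the
sub-solution $v$ is $\eps$-optimal.

\emph{Step 3).} Consider a greedy trajectory from $x_0\in\Omega_0$. By
\eqref{eq:net}, $\phi_0(x_0)<0$. For $k\le N-2$ we have
$\phi_{k+1}(x_{k+1})\le\phi_k(x_k)$. Hence $\phi_{N-1}(x_{N-1})<0$, and so
$x_{N-1}\in F_\eta$.

The last input minimizes $r_{N-1}(x_{N-1},u)+\phi_N(Ax_{N-1}+Bu)$. An
input with $|Ax_{N-1}+Bu|\le1/\eps$ leads into $H_\eta$ and gives a value
of at least $h$. The input $u^\circ$ gives a value below $h$. Therefore
$|x_N|>1/\eps$, which proves the first claim.

It follows that $\Err^-(\eps)\ge1-\eps-\mu_N\{|x|>1/\eps-1\}$. The right
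side tends to $1$ as $\eps\to0$. Since $\Err^-$ is nondecreasing and at
most $1$, it equals $1$ identically.
\end{IEEEproof}

\section{Conclusion}

We have determined how far the extraction rule of \cite{wr} extends to
nearly optimal dual points. For full input and under Assumption H, the
threshold accuracy is $N^{-(n+1)/2}$ for continuous densities. Over all
densities in dimension $n\ge2$, it is $\exp(-\Theta(N^{(n-1)/(2n)}))$. For
the underactuated systems of Section~\ref{sec:under}, no accuracy is
sufficient.

These are worst-case statements about feasible points of the linear
program, and the iterates of a particular solver may behave better. Any
stronger guarantee must use more than feasibility and the objective value,
as Corollary~\ref{cor:solution} does. We have not treated state or input
constraints, nor determined the best dependence of the constants on $n$
and $\kappa$.

\section{Appendix}

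\begin{lem}\label{lem:step}
Let Assumption H hold and let $v$ be a sub-solution. Suppose that $x'$
attains $\T_k\phi_{k+1}(x)$, and put $\delta=|x-x'|$. For every
$0<s\le\delta$ there is a point $z$ with $|z-x|\le s$ and
$w(z)\ge\gamma\sqrt{m_k}\,s$.
\end{lem}

\begin{IEEEproof}
Write $m=m_k$ and $c=c_k$.

\emph{Case 1).} Suppose that $m\ge4\kappa^2$. Let $y$ attain the minimum
that defines $w(x)$. Then $g(y)\le w(x)^2$ and $|x-y|\le w(x)$. Consider
the path from $x$ to $y$ in $N-k$ equal steps. Use the minimality of $x'$
for its first step and \eqref{eq:sub} for the others. This gives
\[
c(x,x')+\phi_{k+1}(x')\le\frac{\kappa N}{N-k}w(x)^2+\phi_N(y).
\]
By \eqref{eq:line},
\[
\phi_0(y)\le\frac{\kappa N}{k+1}(\delta+w(x))^2+\phi_{k+1}(x').
\]
Add the two inequalities and use $\kappa N/m\ge1$:
\[
\frac{N\delta^2}\kappa
\le w(x)^2+\frac{\kappa N}m\big(w(x)^2+(\delta+w(x))^2\big)
\le\frac{\kappa N}m\big(2\delta^2+4w(x)^2\big).
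\]
Since $2\kappa/m\le1/(2\kappa)$, we get $m\delta^2\le8\kappa^2w(x)^2$. So
$z=x$ has the required properties.

\emph{Case 2).} Suppose that $m<4\kappa^2$. For any $y$, the minimality of
$x'$ and \eqref{eq:sub} give
\[
\phi_{k+1}(y)\ge c(x,x')+\phi_{k+1}(x')-c(x,y),\qquad
\phi_k(y)\le c(y,x')+\phi_{k+1}(x').
\]
Since $g\ge\phi_{k+1}-\phi_k$, it follows that
\begin{equation}\label{eq:three}
g(y)\ge c(x,x')-c(y,x')-c(x,y).
\end{equation}

Put $t=s/(32\kappa^2)$ and $\tau=N\delta/(2\kappa)$. Let $z$ minimize
$c(\cdot,x')+\tau|\cdot-x|$ over the closed ball of radius $t$ about $x$.
By \eqref{eq:H2}, the gradient of $c(\cdot,x')$ has norm greater than
$\tau$ on this ball, so $z$ is not an interior point. Hence $|z-x|=t$ and
$c(z,x')\le c(x,x')-\tau t$.

Let $|y-z|\le t/(8\kappa^2)$. On the segment $[z,y]$, the gradient of
$c(\cdot,x')$ has norm at most $2\kappa N\delta$. Thus
$c(y,x')\le c(z,x')+\tau t/2$. Also
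$c(x,y)\le4\kappa Nt^2\le\tau t/4$. By \eqref{eq:three},
$g(y)\ge\tau t/4\ge t^2$ for all such $y$. Therefore
\[
w(z)\ge\frac t{8\kappa^2}=\frac s{256\kappa^4}\ge\gamma\sqrt m\,s ,
\]
where the last step uses $\sqrt m<2\kappa$.
\end{IEEEproof}

\begin{lem}\label{lem:H}
Let $L_k(x,u)=q_k(x)+N|u|^2$, and let each $f_k$ be a
$\lambda$-bi-Lipschitz $C^1$ diffeomorphism. Let $v^*$ be a $C^2$ solution
with
\[
2N\lambda^{-1}I\le2NI+\nabla^2v^*_{k+1}\le2N\lambda I .
\]
Suppose that the maps $S_k:x_0\mapsto x_k$ given by its greedy
trajectories are $\lambda$-bi-Lipschitz and that $(S_N)_\#\mu_0=\mu_N$.
Then Assumption H holds with $\kappa=2\lambda^3$.
\end{lem}

\begin{IEEEproof}
The function $F_p(y)=N|y-p|^2+v^*_{k+1}(y)$ is strongly convex. Its
minimizer $y(p)$ is a $C^1$ diffeomorphism in $p$, and the gradient of
$p\mapsto\min F_p$ is $2N(p-y(p))$. For $p=f_k(S_k\xi)$ we have
$y(p)=S_{k+1}\xi$ and $c_k(\xi,\zeta)=F_p(S_{k+1}\zeta)-\min F_p$. Put
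$\Delta=S_{k+1}\xi-S_{k+1}\zeta$. Then
\[
N\lambda^{-1}|\Delta|^2\le c_k(\xi,\zeta)\le N\lambda|\Delta|^2,\qquad
\nabla_\xi c_k(\xi,\zeta)=2N\,[D(f_k\circ S_k)(\xi)]^\top\Delta .
\]
The bi-Lipschitz bounds now give \eqref{eq:H1} and \eqref{eq:H2}.
\end{IEEEproof}

\emph{Verification of Example~\ref{ex:int}.} With $t=k/N$, define
\[
S_k=(1-t)\,{\rm Id}+t\nabla\Phi,\qquad
v_k^*(S_k\xi)=|\xi|^2-2\Phi(\xi)-t|\nabla\Phi(\xi)-\xi|^2 .
\]
The maps $S_k$ are $\lambda$-bi-Lipschitz $C^1$ diffeomorphisms.
Differentiation gives $\nabla v_k^*(S_k\xi)=2(\xi-\nabla\Phi(\xi))$. Thus
$v_k^*\in C^2$, and
\[
2NI+\nabla^2v^*_{k+1}(S_{k+1}\xi)=2N\,DS_k(\xi)\,DS_{k+1}(\xi)^{-1}.
\]
For each eigenvalue $e$ of $\nabla^2\Phi(\xi)$, the corresponding
eigenvalues of $DS_k(\xi)$ and $DS_{k+1}(\xi)$ lie between $1$ and $e$. So
their ratio lies in $[\lambda^{-1},\lambda]$. The strongly convex function
$y\mapsto N|y-S_k\xi|^2+v^*_{k+1}(y)$ is stationary at $S_{k+1}\xi$, where
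its value is $v^*_k(S_k\xi)$. Hence $v^*$ is a solution, and
Lemma~\ref{lem:H} applies.

\emph{Verification of Example~\ref{ex:drift}.} A greedy step for $v^*$ is
the map $({\rm Id}+\nabla v^*_{k+1}/(2N))^{-1}\circ f_k$. Since $N\ge2M$,
its two factors are bi-Lipschitz with constants $e^{M/N}$ and $e^{2M/N}$.
So Lemma~\ref{lem:H} applies with $\lambda=e^{3M}$.

\end{document}
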